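# A short proof of soundness for symbolic knowledge extraction from trained neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

D'Avila Garcez, Broda and Gabbay gave an algorithm that extracts logical rules from a trained neural network. They proved it sound and complete for regular networks, and sound in general, under their standing assumption that hidden activations avoid an interval around zero.

We give a shorter, self-contained proof of these results. A single lemma shows that pruning and simplification preserve the truth table being searched. We then observe that the worst case treatment of the hidden neurons amounts to changing one threshold. The same lemma therefore serves for both layers, and soundness follows from the triangle inequality. The proof also identifies the function computed by the extracted rules and bounds their incompleteness.

*Keywords:* Rule extraction; Neural-symbolic integration; Threshold functions; Soundness

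## 1. Introduction

A rule can explain a neural network only if the network obeys it. This is easily ensured by querying every input vector, at exponential cost. It is harder when rules are extracted neuron by neuron and then composed, because a hidden neuron transmits a real number and a rule transmits only a truth value.

D'Avila Garcez, Broda and Gabbay [3] showed how to compose such rules safely. Their main result, Theorem 45, states that their general extraction algorithm is sound. They reach it through eight propositions, two corollaries, two lemmas, and two theorems on regular networks. The soundness theorem for regular networks is itself proved by an extremal counterexample, with cases according to the origin of a rule.

In this paper, we compute the truth table of the whole rule set instead of following individual rules. This gives two savings. First, soundness and completeness of the search become one statement with a direct proof. Second, the hidden-to-output search turns out to be an ordinary search on a threshold neuron with inputs ±1. Its ordering, pruning rules and sign cases need no separate treatment. The entire proof consists of Lemma 5, identity (2) and the proof of Theorem 8. We take the definitions and the algorithm from [3], but use none of its results.

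Section 2 reviews earlier work, and Section 3 fixes the definitions. Sections 4 and 5 treat regular and non-regular networks. Section 6 examines the hypotheses, and Section 7 concludes.

## 2. Related work

The closest work is [3], which contains the only earlier proof of the theorem that we know. The ordering on input vectors, the pruning rules, the worst case activations and the assembly by completion all come from there.

Bader, Hölldobler and Mayer-Eichberger [1] give another decompositional method, based on pruned search trees. It concerns binary threshold units, for which the difficulty of real hidden activations does not arise. Lehmann, Bader and Hitzler [5] study how simple an extracted program can be made. Thrun [8] validates rules for real-valued networks by propagating intervals.

Our ingredients are standard. The two Boolean identities of Section 3.1 are those used in simplifying truth functions [7]. Comparing variables by their weights is classical in threshold logic [6]. Writing an interval as a centre and a radius, so that a weighted sum has an explicit error term, is the device used in interval bound propagation by Gowal et al. [4]. Our contribution is to notice that the queries made by the algorithm of [3] have exactly this form, with an error term independent of the input, and to shorten the proof accordingly.

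## 3. Preliminaries

### 3.1. General

A vector $z\in\{-1,1\}^s$ assigns truth values to $s$ atoms, with $1$ meaning true. A *literal* is an atom $a$ or its default negation ${\sim}a$, which holds when $a$ has value $-1$. A neuron labelled with a classically negated concept counts as an atom of its own.

A *rule* $C\to o$ has a conjunction of literals $C$ as its body. It *subsumes* the rules for $o$ whose bodies contain all the literals of $C$. The *full rule* of $z$ is the rule whose body holds at $z$ and nowhere else. For a set $R$ of rules with conclusion $o$, we write $R(z)$ when some body in $R$ holds at $z$.

The simplifications of [3, Definitions 19–23] are generated by two operations.

- *Subsumption:* delete a rule subsumed by another.
- *Complementary literals:* given $C\wedge a\to o$ and $C\wedge{\sim}a\to o$, add $C\to o$.

Indeed, *Fact* repeats the second operation until the body is empty. An *M of N* rule $m(K)\to o$ abbreviates the rules whose bodies are the $m$-element subsets of $K$, and *M of N subsumption* repeats the first operation. No simplification changes $R(z)$, since

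$$C\vee(C\wedge D)\equiv C,\qquad (C\wedge a)\vee(C\wedge{\sim}a)\equiv C. \tag{1}$$

### 3.2. Neural networks

As in [3], a network has inputs $x\in\{-1,1\}^p$, one hidden layer, and the increasing activation function $h(t)=2/(1+e^{-\beta t})-1$, where $\beta>0$. A neuron is *active* if its activation exceeds a fixed number $A\in[0,1)$, called $A_{min}$ in [3].

Outputs are processed independently, so we fix one output $o$, with threshold $\theta_o$. Its hidden activations and its weighted input are

$$n_k(x)=h\Big(\sum_i W_{ki}x_i-\theta_k\Big),\qquad F(x)=\sum_k V_k\,n_k(x).$$

Thus $o$ is active iff $F(x)>\tau$, where $\tau=\theta_o+h^{-1}(A)$. We write $\|V\|=\sum_k|V_k|$. The input atoms are $a_i$ and the hidden atoms are $b_k$. We put $y_k(x)=1$ if $n_k(x)>A$, and $y_k(x)=-1$ otherwise.

**Definition 1.** A rule set $R$ is *sound* if $R(x)$ implies $F(x)>\tau$ for every $x$. It is *complete* if the converse holds for every $x$.

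These are Definitions 24 and 25 of [3], since a rule subsumes the full rule of $x$ exactly when its body holds at $x$.

**Definition 2.** A network is *regular* if the weights leaving each input neuron have a common sign, and the weights entering each output neuron have a common sign. Zero is compatible with either sign.

**Definition 3.** A network is *separated* if no $n_k(x)$ lies in $(-A,A]$.

Separation follows from the standing assumption of the general case in [3, Remark 2], with the convention $A_{max}=-A_{min}$ under which the algorithm is stated there. It is vacuous when $A=0$. Example 10 shows that it cannot be dropped when $A=1/2$.

## 4. The extraction algorithm for regular networks

The basic procedure of [3] extracts rules from a *test* $f(z)>t$ on $\{-1,1\}^s$. It chooses a preferred value $\varepsilon_i\in\{-1,1\}$ for each variable and identifies $z$ with the set

$$S=\{i: z_i=\varepsilon_i\}.$$

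This relabelling is the passage to the "positive form" in [3]. We need two kinds of test.

**Definition 4 (Tests and moves).**

(a) A *network test* is $F(x)>\tau$ for a regular network. Here $\varepsilon_i$ is the common sign of the weights leaving input $i$ times the common sign of the $V_k$. Hence $\varepsilon_iW_{ki}V_k\ge0$ for all $i,k$. A *move* adds an index to $S$.

(b) A *linear test* is $\sum_i w_iz_i>t$. Here $\varepsilon_i=1$ if $w_i\ge0$, and $\varepsilon_i=-1$ otherwise. A *move* either adds an index to $S$, or replaces $j\in S$ by some $i\notin S$ with $|w_i|\ge|w_j|$.

A query *accepts* a set that passes the test and *rejects* one that fails. Further sets are decided by *pruning*: acceptance propagates forwards along moves, and rejection propagates backwards. Additions give Pruning Rules 1 and 2 of [3], and replacements give Rules 3 and 4.

**Search algorithm**

1. Ascend from $\emptyset$, adding one index at a time, through the sets of size at most $\lfloor s/2\rfloor$. Descend likewise from $\{1,\dots,s\}$ through the sets of size at least $\lfloor s/2\rfloor$.
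2. Query each set reached, unless it is already decided. An ascending branch may be abandoned at an accepted set, and a descending branch at a rejected set. The search may also stop once all sets are decided.
3. Return a simplification of the full rules of the accepted sets.

The order of visits and of simplifications is arbitrary, so the schedule of [3] is included. We read its instructions to stop generating vectors branch by branch, as its Example 26 does. Sets accepted by pruning need not be listed: their rules may be written directly in simplified form, as in its Examples 26 and 39.

**Lemma 5.** *On a network test or a linear test $f(z)>t$, the search returns a rule set $R$ such that $R(z)$ iff $f(z)>t$.*

**Proof.** No move decreases $f$. In a linear test, a move changes $f$ by $2|w_i|$ or by $2(|w_i|-|w_j|)$, and both are nonnegative. In a network test, adding $i$ changes the argument of the $k$th hidden neuron by $2\varepsilon_iW_{ki}$. Since $h$ is increasing and $\varepsilon_iW_{ki}V_k\ge0$, no term $V_kn_k$ decreases. Hence every decision made by pruning agrees with the test.

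Every set $S$ is decided. If $|S|\le\lfloor s/2\rfloor$, the ascending branch to $S$ either reaches it or is abandoned at an accepted subset, in which case $S$ is accepted. Otherwise, the descending branch either reaches $S$ or is abandoned at a rejected superset, in which case $S$ is rejected.

The full rules in step 3 therefore hold exactly where the test does. By (1), so does their simplification. □

For a regular network, the extraction algorithm is the search applied to the network test.

**Theorem 6 (Soundness and completeness).** *The extraction algorithm for regular networks is sound and complete.*

**Proof.** Apply Lemma 5 to $F(x)>\tau$. □

## 5. The extraction algorithm for non-regular networks

### 5.1. Knowledge extraction from single neurons

In the general case, the algorithm of [3] searches each neuron separately and then eliminates the hidden atoms.

**Extraction algorithm: general case**

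1. For each hidden neuron, search the linear test $\sum_iW_{ki}x_i>\theta_k+h^{-1}(A)$. This gives rules $R_k$ with conclusion $b_k$.
2. Search the truth assignments $y$ to the hidden atoms, using the preferred values $\varepsilon_k$ and the moves that Definition 4(b) assigns to the weights $V_k$. To query $y$, put $u_k=A$ if $y_k=\varepsilon_k$ and $u_k=-1$ otherwise, and accept iff $\sum_k|V_k|u_k>\tau$. This gives rules $R_o$ with conclusion $o$.
3. In $R_o$, replace $b_k$ by the disjunction of the bodies of $R_k$, and ${\sim}b_k$ by the negation of that disjunction. (This is the use of completion [2].) Rewrite the result as a logically equivalent rule set $R$.

Step 2 is the worst case analysis of [3]. To recognise it as a linear test, let

$$c=\frac{1+A}{2},\qquad d=\frac{1-A}{2}$$

be the centre and radius of $[A,1]$. Since $c-d=A$ and $-c-d=-1$, we have $u_k=c\,\varepsilon_ky_k-d$. Therefore

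$$\sum_k|V_k|u_k\;=\;c\sum_kV_ky_k-d\|V\|\;=:\;G(y). \tag{2}$$

So step 2 is precisely the search on the linear test

$$\sum_kV_ky_k>\frac{\tau+d\|V\|}{c}.$$

This is the original output neuron, with inputs ±1 and a new threshold.

**Example 7.** Take two inputs and two hidden neurons, with $W_{11}=W_{22}=h^{-1}(3/4)$. Let the other input weights and the hidden thresholds be zero, so that $n_k(x)=\frac34x_k$. With $V=(1,-1)$ and $A=\frac12$, the network is separated and non-regular, and

$$F(x)=\tfrac34(x_1-x_2),\qquad G(y)=\tfrac34(y_1-y_2)-\tfrac12 .$$

For $\tau=\frac9{10}$, steps 1 and 2 give $a_1\to b_1$, $a_2\to b_2$ and $b_1\wedge{\sim}b_2\to o$. Step 3 returns $a_1\wedge{\sim}a_2\to o$.

### 5.2. The assembled rule set

**Theorem 8 (Soundness).** *For every separated network, regular or not, the general extraction algorithm is sound. More precisely, $R(x)$ holds iff $G(y(x))>\tau$, and*

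$$F(x)>\tau+(1-A)\|V\|\quad\Longrightarrow\quad R(x)\quad\Longrightarrow\quad F(x)>\tau .$$

**Proof.** By Lemma 5, $R_k(x)$ holds iff $y_k(x)=1$. The substitution in step 3 thus makes $R(x)$ equivalent to $R_o(y(x))$. By (2) and Lemma 5, the latter is equivalent to $G(y(x))>\tau$.

By separation, $n_k(x)$ lies in $[A,1]$ when $y_k(x)=1$, and in $[-1,-A]$ when $y_k(x)=-1$. That is, $|n_k(x)-c\,y_k(x)|\le d$. The triangle inequality gives

$$\Big|F(x)-c\sum_kV_ky_k(x)\Big|\le d\|V\|,$$

which says that

$$G(y(x))\le F(x)\le G(y(x))+2d\|V\|.$$

Since $2d=1-A$, both implications follow. □

## 6. Discussion

Theorem 6 gives Theorems 27 and 28 of [3], and Theorem 8 gives its Theorem 45. Three variations on Example 7 mark the limits of these results. None is needed for the proof.

**Example 9 (Incompleteness).** Change $\tau$ to $\frac54$. Since $G\le1$, no rule is extracted. Yet $F(1,-1)=\frac32>\tau$. This recovers the incompleteness result [3, Theorem 46].

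**Example 10 (Separation is needed).** Keep $\tau=\frac9{10}$, but take $W_{22}=-\theta_2=\frac12h^{-1}(3/4)$. Then $n_2=\frac34$ when $x_2=1$, and $n_2=0$ when $x_2=-1$. Neither $y(x)$ nor $G$ changes, so $a_1\wedge{\sim}a_2\to o$ is still extracted. It is now unsound, because $F(1,-1)=\frac34<\tau$. The assumption in [3, Remark 2], described there as involving no loss of generality, is thus a real hypothesis on a given network.

**Example 11 (The hidden searches must finish).** Add to Example 7 a third input with zero weights. Interrupt the search for $b_2$ when only the top set has been accepted, so that its sole rule is $a_1\wedge a_2\wedge a_3\to b_2$. Step 3 then yields $a_1\wedge{\sim}a_3\to o$. This rule fails at $(1,1,-1)$, where $F=0$.

**Remark 1.** Example 11 qualifies the comment at the end of [3, Section 5] that extraction may be halted early. Halting is safe in the regular algorithm and in step 2 of the general one, since it only shrinks the set on which $R$ holds. It is unsafe in step 1, since completion treats an undecided set as rejected.

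## 7. Conclusion

The general algorithm of [3] computes an exact description of a threshold network, obtained by making the hidden neurons binary and changing the output threshold. The change compensates for the largest error that this rounding can cause, so the rules are sound. The same estimate shows that they can miss an activating input only when its margin $F(x)-\tau$ is at most $(1-A)\|V\|$.
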